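# How Many Random Spanning Forests Does Graph Denoising Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averaging a noisy graph signal over the trees of a random spanning forest (RSF) gives an unbiased estimate of its Tikhonov regularization. We ask how well $N$ such forests can denoise, for white Gaussian noise and a given cut-off frequency. The *price* of a method is the worst ratio, over graphs with $n$ nodes and over signals, of its risk to the standard risk bound of the ideal low-pass filter. For a suitable cut-off, that bound has the order of the minimax risk over a ball of the Laplacian energy.

The usual sample mean has price of order $\sqrt{n/N}+n^{1/3}$. Among linear methods that learn the graph only from $N$ forests, the best price is of order
$$\min\{N,\,1+(\ln n)/N\}\;n^{1/(N+1)},$$
uniformly in $n$ and $N$. In particular, two forests applied in series match the order of the price of the exact Tikhonov solution, and $\lceil\ln n\rceil$ forests give a constant price. Conversely, a constant price requires order $\ln n$ forests even for nonlinear methods that also know the degrees and choose each forest's parameters adaptively.

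## I. Introduction

Signals measured on a network are usually noisy, and the network is often the main prior available for cleaning them. Neighbouring nodes are expected to carry similar values. In terms of the graph Laplacian $L$, the energy $x^\top Lx$ of the clean signal $x$ should be small.

**Tikhonov regularization with forests.** Given measurements $y$, graph Tikhonov regularization returns $Ky$, with $K=q(L+qI)^{-1}$. Pilavcı, Amblard, Barthelmé and Tremblay [1] showed that $Ky$ is the expectation of $Sy$, where $S$ averages a signal over each tree of an RSF. Their estimator is the sample mean of $Sy$ over $N$ forests, drawn with Wilson's algorithm [2], [3].

In their experiments, the distance to $Ky$ decays only at the Monte Carlo rate, but the distance to the clean signal levels off early. This suggests two questions. How many forests does good denoising require? Is the sample mean the right way to use them?

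**Measuring denoising performance.** Let $y=x+\sigma\epsilon$ with $\epsilon\sim\mathcal N(0,I)$, and let $\nu(\lambda)$ count the eigenvalues of $L$ strictly below a cut-off $\lambda>0$. Projecting $y$ on the corresponding eigenvectors has risk at most $x^\top Lx/\lambda+\sigma^2\nu(\lambda)$. The *price* of an estimator $\theta$ is the smallest $A$ such that
$$\mathbb E\|\theta-x\|^2\le A\left(\frac{x^\top Lx}{\lambda}+\sigma^2\nu(\lambda)\right)\tag{1}$$
for all connected graphs with $n$ nodes and all $x$, $\lambda$ and $\sigma$. The estimator is told $\lambda$ and $\sigma$. A constant price implies minimax rate optimality on every graph, given a suitable cut-off (Proposition 1).

**Earlier approaches.** Minimax rates for smooth graph signals are known on grids [4] and under geometric assumptions [5], [6]. On grids, exact Tikhonov regularization is rate optimal in dimension at most three, and the spectral projection is optimal in every dimension [4]. These methods use the whole graph.

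Variance reduction for RSFs [7] keeps $Ky$ as its target. Forest estimators have also been composed, to estimate $\operatorname{tr}K^m$ [8] and inside power iterations [9]. We take the idea of composition from these works and analyse its statistical risk.

The closest sample-size results concern spectral sparsification. Order $\ln n$ random spanning trees or forests, reweighted by leverage scores, approximate the Laplacian or its regularized version [10], [11]. Order $\ln n$ trees are necessary for that particular average [12]. Our constructions need no leverage scores, and our lower bounds cover whole classes of estimators.

**Our contributions.**

- We show that the sample mean of [1] has price of order $\sqrt{n/N}+n^{1/3}$. No method that is unbiased for $Ky$, with $q$ independent of the noise, can improve on the order $n^{1/3}$.
- We show that applying the same forests in series gives price at most $2Nn^{1/(N+1)}$. The proof rests on a trace inequality for products of random projections.
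- We give a polynomial of the averaged projection whose price is below $120$ with $\lceil\ln n\rceil$ forests.
- We prove that, for every $N$, one of these two constructions is optimal up to an absolute constant among linear methods that see the graph only through $N$ forests.
- For nonlinear methods with the same access, we prove that a constant price needs order $\ln n$ forests, even on unweighted graphs with known degrees. If only the partitions and roots of forests with one preset $q$ are seen, as in [1], the exponent $1/(N+1)$ is optimal among all methods for each fixed $N$.

**Organization of the paper.** Section II gives the background and the model. Section III analyses three denoisers, and Section IV proves the lower bounds. Section V discusses grids and run time, and Section VI concludes. Constants have not been optimized.

## II. Background on RSFs

### A. Graphs and forests

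Graphs are undirected and connected, with $n\ge3$ nodes and positive edge weights $w_e$. We write $\ell=\ln n$. For an edge $e=(i,j)$, let $b_e=\mathbf e_i-\mathbf e_j$, so that $L=\sum_e w_eb_eb_e^\top$. The eigenvalues of $L$ are $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$.

Let $Q=\operatorname{diag}(q_i)$ be nonnegative and nonzero. The RSF $\Phi_Q$ takes values in the rooted spanning forests $\phi$, with law [1], [3]
$$\mathbb P(\Phi_Q=\phi)=\frac{1}{\det(L+Q)}\prod_{i\text{ root of }\phi}q_i\prod_{e\in\phi}w_e.\tag{2}$$
We call the numerator the *weight* of $\phi$, and write $\Phi_q$ when $Q=qI$. Given the partition of the nodes into trees, the roots of $\Phi_q$ are independent and uniform in their trees.

### B. Useful properties

**Tree averages.** Let $S$ be the orthogonal projection on the signals that are constant on each tree of $\Phi_q$. Then $\mathbb ES=K$ [1, proof of Prop. 2]. For $q=\lambda/\beta$, the eigenvalues $q/(q+\lambda_i)$ of $K$ give
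$$x^\top(I-K)x\le\beta\,\frac{x^\top Lx}{\lambda},\qquad \operatorname{tr}K^m\le\nu(\lambda)+n\beta^{-m}.\tag{3}$$

**Edge probabilities.** Differentiating $\ln\det(L+Q)$ in $w_e$ gives
$$\mathbb P(e\in\Phi_Q)=w_e\,b_e^\top(L+Q)^{-1}b_e.\tag{4}$$
Let $H$ be a connected subgraph, and let $b$ be supported on its nodes with zero sum. Since $b^\top(L+Q)^{-1}b=\max_z\{2b^\top z-z^\top(L+Q)z\}$,
$$b^\top(L+Q)^{-1}b\le b^\top L_H^\dagger b.\tag{5}$$

### C. Forest procedures and the minimax risk

A *procedure with $N$ forests* receives $n$, $\lambda$, $\sigma$ and $y$, and may use its own randomness. At step $t=1,\dots,N$, it chooses $Q_t$ from what it has seen so far. It then observes the edges and roots of a fresh sample of $\Phi_{Q_t}$, but not the edge weights. Finally it outputs $\theta$.

The procedure is *linear* if the $Q_t$ do not depend on $y$ and $\theta=Wy$, with $W$ not depending on $y$. Its risk is then
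$$\mathbb E\|x-Wx\|^2+\sigma^2\,\mathbb E\|W\|_F^2.\tag{6}$$

Every price is at least $1$. To see this, take $\lambda\le\lambda_2$ and constant signals, and recall that a Gaussian mean has minimax risk $\sigma^2$.

Let $R^*$ be the minimax risk over $\{x:x^\top Lx\le C\}$, with $C>0$, for estimators that know the graph. Put $p_0=\mathbb P(\mathcal N(0,1)>1)>0.158$. The following is the standard hyperrectangle argument [13].

**Proposition 1.** *For every graph,*
$$R^*\le\inf_{\lambda>0}\{C/\lambda+\sigma^2\nu(\lambda)\}\le19R^*.$$

*Proof.* The spectral projection gives the first inequality. Let $k\le n$ be the largest integer with $\sigma^2k\lambda_k\le C$. The ball contains all vectors with coefficients $\pm\sigma$ on the first $k$ eigenvectors and $0$ on the others. Under uniform signs, any estimator gets each sign wrong with probability at least $p_0$. Hence $R^*\ge p_0k\sigma^2$.

For $\lambda=C/(\sigma^2(k+1))$, we have $\nu(\lambda)\le k$. Thus $C/\lambda+\sigma^2\nu(\lambda)\le3k\sigma^2\le19R^*$. ∎

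## III. RSF based denoisers

In this section, $S_1,\dots,S_N$ are the projections of independent copies of $\Phi_q$, and $\bar S=\frac1N\sum_tS_t$.

### A. The sample mean

**Proposition 2.** *Let $\beta=\max\{n^{1/3},\sqrt{n/N}\}$. With $q=\lambda/\beta$, the estimator $\bar Sy$ has price at most $3\beta$. Its price is at least $\beta/36$ even if $q$ is chosen with knowledge of the graph and of $x$. Both statements hold for $Ky$ with $\beta=n^{1/3}$.*

*Proof.* Independence gives
$$\mathbb E\|\bar S\|_F^2=(1-1/N)\operatorname{tr}K^2+\operatorname{tr}K/N.$$
For $q=\lambda/\beta$, this is at most $\nu(\lambda)+2\beta$ by (3). Also $(I-\bar S)^2\preceq I-\bar S$, so the first term of (6) is at most $x^\top(I-K)x$. With (3), this proves the upper bound.

For the lower bound, take a star whose edges have weight $1$, except one of weight $\delta=1/\beta$. Comparison with the unit star gives $\lambda_2\ge\delta$. The centred indicator of the weak leaf gives $\lambda_2\le2\delta$. Deleting the weak edge shows that $\lambda_3\ge1$. Differences between the other leaves show that the eigenvalue $1$ has multiplicity at least $n-3$.

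Set $\lambda=\sigma=1$, and let $x$ be a second eigenvector of energy $1$. The bracket in (1) is at most $3$.

If $q\le\lambda_2$, the risk is at least $\|x-Kx\|^2\ge1/(4\lambda_2)\ge\beta/8$. Otherwise $q/(q+1)\ge\delta/2$, so $\operatorname{tr}K^m\ge(n/3)(\delta/2)^m$. The risk is then at least
$$\max\{\operatorname{tr}K^2,\operatorname{tr}K/N\}\ge\beta/12.$$
The case of $Ky$ is the same computation with $1/N=0$. ∎

By Jensen's inequality, an estimator whose conditional mean given $y$ is $Ky$ has at least the risk of $Ky$. To go below $n^{1/3}$, we must therefore change the target.

### B. The cascade

The *cascade* is $\theta=S_N\cdots S_1y$. It averages $y$ over the first forest, averages the result over the second, and so on. Its noise level is controlled by a general inequality.

**Lemma 1.** *If $S_1,\dots,S_N$ are i.i.d. orthogonal projections with mean $K$, then*
$$\mathbb E\|S_N\cdots S_1\|_F^2\le\operatorname{tr}K^N.$$

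*Proof.* For $X,Y\succeq0$, $0<\alpha<1$, $p\ge1$ and an orthogonal projection $S$, we have
$$\operatorname{tr}XY\le\alpha\operatorname{tr}X^{1/\alpha}+(1-\alpha)\operatorname{tr}Y^{1/(1-\alpha)},\qquad \operatorname{tr}(SXS)^p\le\operatorname{tr}(SX^p).\tag{7}$$
The first is Young's inequality, applied after expanding in the two eigenbases. The second is Jensen's inequality in a basis of the range of $S$ that diagonalizes $SXS$. In particular, for $N\ge2$ and $Z\succeq0$,
$$\operatorname{tr}KZ\le\tfrac1N\operatorname{tr}K^N+\tfrac{N-1}N\operatorname{tr}Z^{N/(N-1)}.\tag{8}$$

Define $X_1=K$, $X_{j+1}=\mathbb E[SX_jS]$ and $T_j=\operatorname{tr}X_j^{N/j}$. Then $T_1=\operatorname{tr}K^N$ and $T_N=\mathbb E\|S_N\cdots S_1\|_F^2$.

For $1\le j\le N-2$, put $\alpha=j/(N-1)$ and $Y=X_{j+1}^{(N-j-1)/(j+1)}$. By (7) and then (8),
$$\begin{aligned}
T_{j+1}&=\mathbb E\operatorname{tr}\big[(SX_jS)(SYS)\big]\\
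&\le\alpha\operatorname{tr}\big(KX_j^{(N-1)/j}\big)+(1-\alpha)\operatorname{tr}\big(KX_{j+1}^{(N-1)/(j+1)}\big)\\
&\le\tfrac1NT_1+\tfrac jNT_j+\tfrac{N-1-j}NT_{j+1}.
\end{aligned}$$
Thus $(j+1)T_{j+1}\le T_1+jT_j$. For $j=N-1$, the same inequality is (8) applied to $T_N=\operatorname{tr}KX_{N-1}$. Induction gives $T_N\le T_1$. ∎

**Proposition 3.** *On every graph, the cascade satisfies*
$$\mathbb E\|\theta-x\|^2\le N\,x^\top(I-K)x+\sigma^2\operatorname{tr}K^N.\tag{9}$$
*With $q=\lambda n^{-1/(N+1)}$, its price is at most $2Nn^{1/(N+1)}$.*

*Proof.* Let $r_0=0$ and $r_t=x-S_t\cdots S_1x$. Then $r_t=(I-S_t)x+S_tr_{t-1}$, and the two terms are orthogonal. Hence
$$\|r_t\|^2\le x^\top(I-S_t)x+\|r_{t-1}\|^2.$$
Summing over $t$, and using (6) and Lemma 1, gives (9). For $\beta=n^{1/(N+1)}$, (3) gives $\operatorname{tr}K^N\le\nu(\lambda)+\beta\le2\beta\nu(\lambda)$, and the price bound follows. ∎

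For $N=2$, the noise term is exactly $\sigma^2\operatorname{tr}K^2$, as for the exact Tikhonov solution. The cascade reaches a price of order $n^{1/3}$ with two forests, while the sample mean needs order $n^{1/3}$ forests to do so.

### C. The thresholded mean

The factor $N$ in (9) rules out a constant price from that bound. To remove it, we keep only the eigenvalues of $\bar S$ that are close to $1$. Set
$$\gamma=\tfrac14\min\{1,N/\ell\},\qquad r=\lceil2\ell/\gamma\rceil,\qquad p(s)=\sum_{0\le k<\gamma r}\binom rk(1-s)^ks^{r-k}.$$
The *thresholded mean* is $\theta=p(\bar S)y$. The polynomial $p$ is the binomial tail commonly used for amplifying success probabilities.

**Proposition 4.** *With $q=\lambda/(11n^{1/N})$, the thresholded mean has price at most*
$$44\max\{1,\ell/N\}\,n^{1/N}.$$
*This is below $120$ when $N\ge\ell$.*

*Proof.* Write $\beta=11n^{1/N}$ and $\tau=1-2\gamma\ge1/2$. For $s\in[0,1]$, $p(s)$ is the probability that a $\mathrm{Bin}(r,1-s)$ variable is below $\gamma r$. Markov's inequality gives $(1-p(s))^2\le(1-s)/\gamma$. Therefore
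$$\mathbb E\|x-p(\bar S)x\|^2\le\frac{x^\top(I-K)x}{\gamma}\le\frac\beta\gamma\,\frac{x^\top Lx}\lambda.$$

For $s\le\tau$, the binomial mean is at least $2\gamma r$. The Chernoff bound gives $p(s)\le e^{-\gamma r/4}\le n^{-1/2}$. Hence $\|p(\bar S)\|_F^2$ is at most $1$ plus the number of eigenvalues of $\bar S$ above $\tau$.

Let $P$ project on the eigenvectors of $L$ with eigenvalue at least $\lambda$. By interlacing, that number is at most $\nu(\lambda)+J$, where $J$ counts the eigenvalues of $P\bar SP$ above $\tau$.

We bound $\mathbb EJ$ by the method of Ahlswede and Winter [14]. The matrices $Z_t=PS_tP$ satisfy $0\preceq Z_t\preceq I$ and $\mathbb EZ_t\preceq I/\beta$. By convexity,
$$\mathbb E\beta^{Z_t}\preceq I+(\beta-1)\mathbb EZ_t\preceq2I.$$
Repeated use of the Golden–Thompson inequality $\operatorname{tr}e^{X+Y}\le\operatorname{tr}e^Xe^Y$ gives
$$\beta^{\tau N}\,\mathbb EJ\le\mathbb E\operatorname{tr}\beta^{Z_1+\dots+Z_N}\le n2^N.$$
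Since $2\gamma\ell/N\le1/2$,
$$\tau\ln\beta\ge\ell/N-\tfrac12+\tfrac12\ln11\ge\ell/N+\ln2.$$
Thus $\mathbb EJ\le1$, and the noise term in (6) is at most $\sigma^2(\nu(\lambda)+2)\le3\sigma^2\nu(\lambda)$. The price is at most $\beta/\gamma$. ∎

## IV. Lower bounds

### A. A testing lemma

The first two lower bounds hide one weakly attached part among many normal ones. A denoiser must preserve the signal on the weak part. With few forests, many normal parts look weak by accident, and their noise is preserved too. We formalize this by a change of measure, as in lower bounds for sequential experiments [15].

Fix $\sigma=1$, $\lambda>0$ and $A\ge1$, and put $a=\sqrt{48A}$. Consider graphs $G_0,\dots,G_M$ on the same nodes, and orthonormal vectors $u_1,\dots,u_M$, such that
$$\nu(\lambda)\le2\ \text{ in every graph},\qquad u_j^\top L_ju_j\le\lambda/(48A).\tag{10}$$
Let $\mathbb P_0$ be the law of a run of the procedure on $G_0$ with $x=0$. Let $\mathbb P_j$ be its law on $G_j$ with $x=au_j$. A price at most $A$ implies a risk at most $3A$ in each case.

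For a run with parameters $Q_t$ and forests $\phi_t$, define
$$\Lambda_j=\prod_{t=1}^N\frac{\mathbb P_{G_0}(\Phi_{Q_t}=\phi_t)}{\mathbb P_{G_j}(\Phi_{Q_t}=\phi_t)}.$$

**Lemma 2.** *Suppose that the risk is at most $3A$ in these $M+1$ cases, and that $\mathbb P_j(\Lambda_j\ge\Lambda)\ge7/8$ for every $j\ge1$. Then $M\Lambda\le e^{48A}$. If the procedure is linear, then $M\Lambda\le24A$.*

*Proof.* Let $E_j=\{u_j^\top\theta\ge a/2\}$. Outside $E_j$, the loss under $\mathbb P_j$ exceeds $a^2/4=12A$. Hence $\mathbb P_j(E_j)\ge3/4$.

The procedure's own choices cancel in the likelihood ratio of $\mathbb P_0$ to $\mathbb P_j$, which is therefore
$$\Lambda_j\exp(-a\,u_j^\top\epsilon-a^2/2).$$
With $\mathbb P_j$-probability at least $7/8$, we have $u_j^\top\epsilon\le a/2$, and the exponential is then at least $e^{-a^2}$. It follows that $\mathbb P_0(E_j)\ge\frac12\Lambda e^{-48A}$. By orthonormality, the risk under $\mathbb P_0$ is at least $6AM\Lambda e^{-48A}$. This proves the first claim.

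For a linear procedure, use $E_j=\{u_j^\top Wu_j\ge1/2\}$ instead. By (6), again $\mathbb P_j(E_j)\ge3/4$. This event and $\Lambda_j$ do not involve $y$, so $\mathbb P_0(E_j)\ge\Lambda/2$. The risk under $\mathbb P_0$ is $\mathbb E\|W\|_F^2\ge M\Lambda/8$. ∎

### B. Linear procedures

Define
$$\Psi(n,N)=\min\{N,1+\ell/N\}\,n^{1/(N+1)}.$$

**Proposition 5.** *Every linear procedure with $N$ forests has price at least $\Psi(n,N)/7680$.*

*Proof.* Let $A$ be the price, assumed finite, and put $\delta=1/(48A)$. Let $G_0$ be the unit star with $M=n-1$ leaves. Obtain $G_j$ by giving weight $\delta$ to the edge of leaf $j$. Then (10) holds with $\lambda=1$ and $u_j=\mathbf e_j$.

Condition on the past before step $t$. Let $\chi$ indicate that the edge of leaf $j$ belongs to $\phi_t$, and let $\pi=\mathbb E_j\chi$. The weight of a forest in $G_0$ is $\delta^{-\chi}$ times its weight in $G_j$. By (2), the $t$-th factor of $\Lambda_j$ is
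$$F_t=\frac{\delta^{-\chi}}{1-\pi+\pi/\delta}.$$

Put $h=\min\{N,\ln(1/\delta)\}\ge1$. Then $\delta^{1/h}\le1/2$ and $\delta h\le1/e$. Whatever $Q_t$ is,
$$\begin{aligned}
\big(\mathbb E_jF_t^{-1/h}\big)^h&=(1-\pi+\pi/\delta)(1-\pi+\pi\delta^{1/h})^h\\
&\le(1+\pi/\delta)e^{-\pi h/2}\le1+\frac2{e\delta h}\le\frac2{\delta h}.
\end{aligned}$$
Multiplying these conditional bounds gives $\mathbb E_j\Lambda_j^{-1/h}\le(2/(\delta h))^{N/h}$. For $\Lambda=(\delta h/16)^N$, Markov's inequality yields
$$\mathbb P_j(\Lambda_j<\Lambda)\le8^{-N/h}\le1/8.$$

Lemma 2 now gives $A^{N+1}\ge(n/36)(h/768)^N$. Since $h^{1/(N+1)}\le N^{1/(N+1)}\le2$,
$$A\ge h\,n^{1/(N+1)}/1536.\tag{11}$$

It remains to bound $h$. By (11), $48A\ge n^{1/(N+1)}/32$. Also $48A\ge32$, so $(48A)^2\ge n^{1/(N+1)}$. Thus $\ln(48A)\ge\max\{1,\ell/(4N)\}$, and
$$h\ge\tfrac15\min\{N,1+\ell/N\}.$$
Inserting this in (11) completes the proof. ∎

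### C. Arbitrary procedures with known degrees

In the star, reading the degrees would reveal the weak leaf. The next construction removes this possibility and uses no weights.

**Proposition 6.** *Suppose that a procedure with $N$ forests is also given the degree of every node, and satisfies (1) on all connected simple unweighted graphs with $n$ nodes. Then*
$$\ln n\le3N\ln(292A)+48A.$$
*If the procedure is linear, then also $A\ge n^{1/(N+2)}/584$.*

*Proof.* Set $k=\lceil72A\rceil$, $s=32kN+2$ and $M=\lfloor n/(2s)\rfloor$. Assume for now that $M\ge1$.

*The graphs.* Split the nodes into blocks $U_1,\dots,U_M$ of size $s$ and a core $U_0$ of size at least $Ms$. Join each block to the core by $2k+1$ edges, called *links*, so that no two links share a node.

In each block, set one link aside and group the other $2k$ in pairs. For a pair of links $(v,c)$ and $(v',c')$, with $c,c'$ in the core, call $(v,v')$ and $(c,c')$ *spare edges*.

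The graph $G_0$ contains all links, and all edges inside each $U_i$ except the spare ones. To obtain $G_j$, delete the $2k$ paired links of $U_j$ and add the corresponding $2k$ spare edges. Every node has the same degree in all these graphs, so the degrees carry no information on $j$.

In all these graphs, each $U_i$ induces a complete graph minus a matching. Its spectral gap is therefore at least $s-2$, and its effective resistances are at most $2/(s-2)$.

*The spectrum.* Put $\lambda=2k/(3s)\le1$ and $u_j=\mathbf 1_{U_j}/\sqrt s$. Then $u_j^\top L_ju_j=1/s\le\lambda/(48A)$.

Fix $j\ge0$. For a signal $z$, let $m_i$ be its mean on $U_i$, and suppose that $m_0=m_j=0$. Let $\mathcal E_{\rm in}$ and $\mathcal E_{\rm link}$ be its energies in $G_j$ inside the sets $U_i$ and on the links. Then
$$V:=\sum_i\sum_{v\in U_i}(z_v-m_i)^2\le\frac{\mathcal E_{\rm in}}{s-2}.$$
Each link $(v,c)$ of $U_i$ satisfies
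$$m_i^2\le3\big[(m_i-z_v)^2+(z_v-z_c)^2+z_c^2\big].$$
The links have distinct endpoints, and every block other than $U_j$ has more than $2k$ of them. Summing gives $2k\sum_im_i^2\le3(V+\mathcal E_{\rm link})$. Hence
$$\|z\|^2=V+s\sum_im_i^2\le\frac{2V+\mathcal E_{\rm link}}\lambda\le\frac{z^\top L_jz}\lambda.$$
This holds on a subspace of codimension at most two, which proves (10).

*The likelihood ratio.* Fix $j\ge1$. By (4) and (5), each spare edge of $G_j$ appears in a given forest with conditional probability at most $2/(s-2)$. The probability that any of them appears during the run is at most $4kN/(s-2)=1/8$.

Otherwise, all the forests lie in the connected graph $H=G_0\cap G_j$, and have the same weights in $G_0$ and $G_j$. Let the columns of $B$ be the vectors $\mathbf e_v-\mathbf e_c$ of the $2k$ deleted links. The inverse of a factor of $\Lambda_j$ is
$$\frac{\det(L_0+Q)}{\det(L_j+Q)}\le\frac{\det(L_0+Q)}{\det(L_H+Q)}=\det\big(I+B^\top(L_H+Q)^{-1}B\big)\le\det\big(I+B^\top L_H^\dagger B\big).$$

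The matrix $B^\top L_H^\dagger B$ is the Gram matrix of the unit electrical flows in $H$ from $v$ to $c$. Each flow sends one unit through the remaining link of $U_j$, which is a bridge. Thus
$$B^\top L_H^\dagger B=\mathbf 1\mathbf 1^\top+\Sigma,$$
where $\Sigma\succeq0$ is the Gram matrix of the flows on the other edges. The resistance bounds on the two sides of the bridge give $\Sigma_{ii}\le4/(s-2)$, so $\operatorname{tr}\Sigma\le1/4$. Consequently,
$$\det(I+\mathbf 1\mathbf 1^\top+\Sigma)\le(1+2k)\det(I+\Sigma)\le(1+2k)e^{1/4}\le4k.$$
Lemma 2 therefore applies with $\Lambda=(4k)^{-N}$.

*The conclusion.* We have $n\le4sM$, $s\le34kN$ and $4k\le292A$. Hence
$$n\le34N(292A)^{N+1}e^{48A}.$$
In the linear case, $e^{48A}$ may be replaced by $24A$. Both inequalities also hold when $M=0$, since then $n<2s$.

The first claim follows from $34N\le(292A)^N$. In the linear case, we get $n\le3N(292A)^{N+2}\le(584A)^{N+2}$. ∎

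**A remark.** Propositions 5 and 6 use only $\sigma=1$ and signals in the ball with $C=\lambda$, for which $1\le R^*\le3$. They remain true if the procedure is told $C$ and its risk is compared with $R^*$.

### D. Arbitrary procedures that see only partitions

A *partition procedure* draws $N$ independent copies of $\Phi_q$, with $q$ determined by $n$, $N$, $\lambda$ and $\sigma$. It sees only their partitions and roots, and may process them and $y$ in any way. This class contains both estimators of [1] at such a $q$, and the denoisers of Section III.

**Proposition 7.** *Every partition procedure has price at least $n^{1/(N+1)}/(310N)$.*

*Proof.* Take $\lambda=\sigma=1$. The roots can be simulated from the partitions, so we ignore them.

Join two hubs $h_+$ and $h_-$ by an edge of weight $w$. For $\xi\in\{+,-\}^{n-2}$, attach leaf $i$ to $h_{\xi_i}$ with weight $1$. Let $x$ equal $\pm1$ on $h_\pm$ and its leaves. Then $x^\top Lx=4w$. Deleting the hub edge leaves two stars, so $\nu(1)\le2$.

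We use Assouad's method [16]. Suppose that, whenever $\xi$ and $\xi'$ differ only at one leaf $i$, the two laws of a partition have overlap $\sum\min(\mathbb P_\xi,\mathbb P_{\xi'})\ge\omega$. The two laws of $y$ have overlap $2p_0$, and the overlap of a product is at least the product of the overlaps. The two probabilities of getting the sign of $x_i$ wrong therefore add up to at least $2p_0\omega^N$. Averaging over $\xi$ and summing over the leaves gives
$$A(4w+2)\ge(n-2)p_0\omega^N\ge n\omega^N/19.\tag{12}$$

Suppose that each partition in some event has the same total forest weight under $\xi$ and $\xi'$. By (2), the overlap is then at least the smaller of the two probabilities of that event. We use two such events.

- *Leaf $i$ is a singleton.* If $b$ is the vector of its edge, then $L+qI\succeq bb^\top+qI$. By (4), the event has probability at least $q/(2+q)$.
- *The hubs are in the same tree.* By (4), the probability is $wR/(1+wR)$. Here $R=b^\top(L'+qI)^{-1}b$, where $b$ is the vector of the hub edge and $L'$ omits that edge. Projecting on the kernel of $L'$ gives $R\ge4/(qn)$. The probability is at least $(1+qn/(4w))^{-1}$.

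Let $t=n^{-1/(N+1)}$. If $t>1/2$, the claim follows from $A\ge1$, so assume $t\le1/2$.

If $q\ge4t$, take $w=1/4$. The first event allows $\omega=t$, and (12) gives $A\ge1/(57t)$.

If $q<4t$, take $w=Nqn/4$. The second event allows $\omega^N\ge1/e$, while $4w+2\le6Ntn$. Now (12) gives $A\ge1/(310Nt)$. ∎

Unlike the previous two bounds, this one uses the fact that a single $q$ must serve all energy levels.

### E. The price of $N$ forests

**Theorem 1.** *In the model of Section II-C, the following hold for all $n\ge3$ and $N\ge1$.*

1. *The best price of a linear procedure lies between $\Psi(n,N)/7680$ and $120\,\Psi(n,N)$.*
2. *For $120\le A\le(\ln n)/96$, the least number of forests with which any procedure attains price at most $A$ is $\Theta(\ln n/\ln A)$, with absolute constants.*
3. *The best price of a partition procedure lies between $n^{1/(N+1)}/(310N)$ and $2Nn^{1/(N+1)}$.*

*Proof.* The lower bound in 1) is Proposition 5. If $N^2\le\ell$, then $\Psi=Nn^{1/(N+1)}$, and Proposition 3 gives the upper bound. Otherwise $n^{1/N}\le e\,n^{1/(N+1)}$ and $\max\{1,\ell/N\}\le\min\{N,1+\ell/N\}$, so Proposition 4 gives it.

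For 2), Proposition 6 gives $N\ge\ell/(6\ln(292A))$. Conversely, the price in Proposition 4 is at most $44e^{2\ell/N}$, so $N=\lceil2\ell/\ln(A/44)\rceil$ suffices. Both logarithms are of order $\ln A$.

Statement 3) combines Propositions 3 and 7. ∎

## V. Illustrations

### A. Images and other grids

Graphs with regular spectral growth need far fewer forests than the worst case. Suppose that $\nu(t\lambda)\le c\,t^{d/2}\nu(\lambda)$ for all $t\ge1$. For $q=\lambda$ and $N>d/2$,
$$\operatorname{tr}K^N=\int_0^\infty\frac{N\,\nu(t\lambda)}{(1+t)^{N+1}}\,dt\le\frac{cN}{N-d/2}\,\nu(\lambda).$$
By (9), the cascade then satisfies (1) on this graph, with $A$ depending only on $c$, $d$ and $N$.

The $d$-dimensional grid of side $m$ has eigenvalues $\sum_{i=1}^d4\sin^2(\pi k_i/(2m))$, with $0\le k_i<m$. Hence $\nu(\lambda)$ is of order $\min\{m,1+m\sqrt\lambda\}^d$, and the condition holds with $c$ depending only on $d$.

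With the cut-off of Proposition 1, a cascade of $\lfloor d/2\rfloor+1$ forests is therefore minimax rate optimal over energy balls on the grid. Two forests suffice for images and for volumes.

### B. Run-time analysis

Drawing $\Phi_q$ takes at most $n(1+\bar d/q)$ random walk steps in expectation, where $\bar d$ is the mean weighted degree [1]. The cascade then costs $O(nN)$ arithmetic operations, as does the sample mean. The thresholded mean needs $r$ products with $\bar S$, each costing $O(nN)$.

For $N=\lceil\ell\rceil$, its parameter $q$ is of order $\lambda$. If a random neighbour can be drawn in constant time, a constant price is thus reached in
$$O\big(n\ln n\,(\ln n+\bar d/\lambda)\big)$$
expected operations. When $\lambda$ is of order $\bar d$, this is $O(n\ln^2n)$, however many edges the graph has.

## VI. Conclusion

The forests of [1] contain much more information for denoising than their sample mean extracts. Averaging them never lowers the price below order $n^{1/3}$. Composing or thresholding them attains the best linear price for every $N$, and order $\ln n$ forests are necessary and sufficient for a constant price.

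The cut-off is an input throughout, and we have not analysed its selection from the data. The lower bounds do not cover methods that also multiply by $L$. The constants in Proposition 6 are large, so its nonlinear bound is mainly of asymptotic interest.

One gap remains. For nonlinear procedures that see a fixed number of whole forests, we have only placed the best price between order $\ln n$ and order $n^{1/(N+1)}$.
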